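\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PG}{\mathsf{PG}}
\newcommand{\ham}{\mathrm{Ham}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{On the Minimax Sample Efficiency of Policy Gradient for General Utilities in Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

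\begin{document}
\maketitle

\begin{abstract}
Variance-reduced policy gradient (PG) methods handle nonlinear utilities of the occupancy measure at the same $\epsilon^{-3}$ rate as cumulative rewards. However, these guarantees rest on estimating the occupancy measure, and they carry a Euclidean smoothness constant that can grow with the number of states. We show that this dependence is unnecessary. For every utility that is smooth in total variation, concave or not, our Cascaded Variance-Reduced Policy Gradient (CVR-PG) method finds an $\epsilon$-stationary soft-max policy from $\epsilon^{-3-o(1)}$ trajectories. The bound is independent of the numbers of states, actions and policy parameters, and it needs no model of the occupancy measure. A lower bound shows that $3$ is the minimax exponent over convex parameter sets. Under hidden convexity, $\epsilon^{-2-o(1)}$ trajectories give a globally $\epsilon$-optimal policy. CVR-PG takes exponential time in general. For utilities with a Lipschitz Hessian, a polynomial-time variant uses $\tilde\cO(\epsilon^{-3})$ trajectories.
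\end{abstract}

\section{Introduction}
This paper asks how many trajectories a Policy Gradient (PG) method needs when the objective of Reinforcement Learning (RL) is a nonlinear function of the visitation frequencies. We work in the setting of Zhang, Ni, Yu, Szepesv\'ari and Wang \cite{zhang21}. Policies have the soft-max form $\pi_\theta(a|s)\propto\exp\{\psi(s,a;\theta)\}$, and the problem is
\begin{equation}\label{prob}
\max_{\theta\in\Theta}\ R(\theta):=F(\lambda(\theta)),\qquad
\lambda(\theta)(s,a):=\sum_{t=0}^{\infty}\gamma^t\,\PP(s_t=s,a_t=a\mid\pi_\theta).
\end{equation}
Here $\lambda(\theta)$ is the occupancy measure and $F$ is a \emph{general utility}. The parameter set $\Theta\subseteq\RR^d$ is closed and convex, and may be all of $\RR^d$.

For linear $F$, variance reduction finds an $\epsilon$-stationary policy from $\tilde\cO(\epsilon^{-3})$ trajectories \cite{xu}. The TSIVR-PG method of \cite{zhang21} reaches the same exponent for nonlinear $F$. It tracks $\lambda(\theta)$ in the Euclidean norm and uses $\nabla F$ at the estimate as a reward. Its analysis needs both of the inequalities
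\begin{equation}\label{two}
\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_F\|\lambda-\lambda'\|_1,\qquad
\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|_2 .
\end{equation}
The first is smoothness in total variation, and it is what makes $R$ smooth. The second is what makes the tracking useful, and the sample bound grows polynomially with $L_\lambda$.

In a large state space these are very different conditions. The constant $L_\lambda$ can equal $\sqrt{|\cS||\cA|}\,L_F$. Moreover, measures that are spread over many states have Euclidean norm near zero, so a moderate $L_\lambda$ forces $F$ to be almost linear on them. Nor can we track $\lambda(\theta)$ in $\ell_1$, since that takes a number of samples proportional to its support. So the basic question remains: \emph{when the occupancy measure cannot be estimated, does a general utility need more trajectories than a cumulative reward?} We show that it does not, up to a factor $\epsilon^{-o(1)}$.

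\medskip\noindent\textbf{Main results.} We assume only the first inequality in \eqref{two}.
\begin{itemize}
\item CVR-PG finds an $\epsilon$-stationary policy from $\epsilon^{-3}\exp\big(\cO(\sqrt{\log(1/\epsilon)})\big)$ trajectories, with no dependence on $|\cS|$, $|\cA|$ or $d$ (Theorem~\ref{thm:main}).
\item Under hidden convexity, it finds a globally $\epsilon$-optimal policy from $\epsilon^{-2-o(1)}$ trajectories (Theorem~\ref{thm:global}).
\item On a compact $\Theta$, every algorithm needs $\tilde\Omega(\epsilon^{-3})$ trajectories for stationarity, even if $F$ is linear (Theorem~\ref{thm:lower}). Hence smooth utilities and cumulative rewards have the same minimax exponent.
\item If the Hessian of $F$ is also Lipschitz, $\tilde\cO(\epsilon^{-3})$ trajectories and polynomial time suffice (Theorem~\ref{thm:fast}). Without this extra condition our algorithm takes exponential time, and we do not know whether that is necessary.
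\end{itemize}

\noindent\textbf{Technical contribution.} The proof has three ingredients.
\begin{itemize}
\item The empirical measure of $\epsilon^{-2}$ trajectories determines each entry of $\nabla F(\lambda(\theta))$ to accuracy $\cO(\epsilon)$, although it may be far from $\lambda(\theta)$ in $\ell_1$. Drawing it afresh at every step would cost $\epsilon^{-4}$ in total. To reach $\epsilon^{-3}$, one data set must serve about $1/\epsilon$ adaptively chosen policies.
\item Bounded scores make the map from rewards to the PG estimate bounded in \emph{Frobenius} norm. We can therefore add enough noise to the rewards that each step reveals $\cO(1)$ bits about the data, whatever $d$ is.
\item We correct the overfitting caused by these bits. A second data set corrects the first, a third corrects the second, and so on. The number of corrections falls geometrically along this cascade, so the last data set is not overfitted.
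\end{itemize}

\section{Related Works}
General utilities were studied in \cite{hazan,zhang20}. The closest work is \cite{zhang21}, whose off-policy estimators and trust radius we reuse. Barakat, Fatkhullin and He \cite{barakat23} gave a single-loop method under the same two conditions \eqref{two}. For large state spaces they approximate the occupancy measure linearly and obtain $\tilde\cO(\epsilon^{-4})$ samples, up to an error floor. The methods of \cite{huang,barakat25} fit the occupancy measure by maximum likelihood, and need a function class that represents it. Ganesh and Aggarwal \cite{ganesh} control the plug-in bias for utilities of finitely many returns.

The exponent $3$ is known to be optimal for stochastic gradient oracles \cite{arjevani} and for a black-box model of policy optimization \cite{paczolay}. Those bounds do not cover algorithms that observe trajectories and reweight them. We therefore prove one that does, using the hidden-path idea of Aldous \cite{aldous} and Vavasis \cite{vavasis}. For global optimality under gradient domination, an $\Omega(\epsilon^{-2})$ bound is given in \cite{cesani}.

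Data reuse is the subject of adaptive data analysis. The general guarantees of \cite{bassily,feldman} pay a factor of order $\sqrt k$ for $k$ queries, which would be a polynomial loss here. Our cascade builds on description-length arguments \cite{dwork,blum}, on query release by mistake-driven learning \cite{roth,hardt,littlestone}, and on the hash functions of \cite{datar}. Lemma~\ref{lem:reverse} is a resampling analogue of reverse hypercontractivity \cite{mossel}. The $\cO(1/n)$ bias of smooth functionals of an empirical measure is familiar from mean-field theory \cite{chassagneux}. Our gradient recursion is a dyadic form of Spider \cite{fang}, similar to the one in \cite{arora}.

\section{Problem Formulation}
The MDP has finite state and action spaces $\cS,\cA$ of arbitrary size, and a discount factor $\gamma\in(0,1)$. Its initial distribution and transition kernel are unknown. The learner knows $F$, $\psi$, $\Theta$ and $\gamma$, and observes trajectories of policies that it chooses. We write $\|\cdot\|$ for the Euclidean or spectral norm. Stationarity is measured by
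$$\cG(\theta):=\max\{\langle\nabla R(\theta),u\rangle:\ \|u\|\le1,\ \theta+u\in\Theta\},$$
which equals $\|\nabla R(\theta)\|$ when $\Theta=\RR^d$.

In the following examples, $L_F$ is independent of $|\cS||\cA|$ on measures of bounded mass. (The Shannon entropy is not smooth and is not covered.)

\begin{example}[Set constraints]
Let $F(\lambda)=-\mathrm{dist}(M\lambda,U)^2$, where $U$ is convex and the columns of $M$ have norm at most $1$. Then $L_F\le2$. If $M$ is one row of signs and $U=\{0\}$, then $L_\lambda=2\sqrt{|\cS||\cA|}$.
\end{example}

In that example one could track the features $M\lambda$ instead of $\lambda$. The next two come with no such bounded Euclidean features.

\begin{example}[Diversity constraints]
Let $K$ be any matrix of pairwise scores in $[-1,1]$, and let $F(\lambda)=-\max\{0,c-\lambda^\top K\lambda\}^2$. This utility need not be concave or twice differentiable.
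\end{example}

\begin{example}[Soft worst-case imitation]
Let $\lambda_E$ be an expert's occupancy measure, and let $r$ be a random reward vector with entries in $[-1,1]$. Then $F(\lambda)=-\log\EE_r\exp\langle r,\lambda_E-\lambda\rangle$ has $L_F\le1$.
\end{example}

\section{The CVR-PG Algorithm}
The algorithm runs in epochs. Within an epoch, all trajectories are drawn from one anchor policy $\pi_{\theta_0}$, and all iterates stay close to $\theta_0$.

\subsection{Off-Policy PG Estimation with Queried Rewards}
\textbf{Off-policy estimators.} Let $P$ be the law of a length-$H$ trajectory $\tau$ under $\pi_{\theta_0}$, and let $\cZ$ be the finite set of such trajectories. Define the importance weight $\omega_t(\tau|\theta)=\prod_{t'\le t}\pi_\theta(a_{t'}|s_{t'})/\pi_{\theta_0}(a_{t'}|s_{t'})$. As in \cite{zhang21}, put
$$\widehat\lambda(\tau|\theta)=\sum_{t<H}\gamma^t\omega_t(\tau|\theta)\,\mathbf e_{s_ta_t},\qquad
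\widehat g(\tau|\theta,r)=\sum_{t<H}\gamma^t r(s_t,a_t)\nabla_\theta\omega_t(\tau|\theta),$$
where $\mathbf e_{sa}$ is a coordinate vector. Under $P$, their means are the truncated occupancy measure $\lambda_H(\theta)$ and $[\nabla\lambda_H(\theta)]^\top r$. The reward that we would like to use is $r_\theta:=\nabla F(\lambda_H(\theta))$.

\medskip\noindent\textbf{Factorization.} For a batch $\cB$ of $B$ trajectories, let $c_t=\sqrt{(1-\gamma)\gamma^t/B}$. Define linear maps $V_\cB:\RR^{\cS\times\cA}\to\RR^{BH}$ and $A_{\cB,\theta}:\RR^{BH}\to\RR^d$ by
$$(V_\cB r)_{\tau,t}=c_t\,r(s_t,a_t),\qquad
A_{\cB,\theta}\,y=\sum_{\tau\in\cB}\sum_{t<H}\frac{c_t}{1-\gamma}\,y_{\tau,t}\nabla_\theta\omega_t(\tau|\theta).$$
Then
\begin{equation}\label{factor}
\|V_\cB r\|\le\|r\|_\infty,\qquad A_{\cB,\theta}V_\cB r=\frac1B\sum_{\tau\in\cB}\widehat g(\tau|\theta,r).
\end{equation}

\noindent\textbf{Reward queries.} A \emph{query} is a map $q$ from $\cZ^n$ to a Euclidean space such that
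\begin{equation}\label{sens}
\|q(x)-q(x')\|\le\ham(x,x')/n,
\end{equation}
where $\ham$ is the Hamming distance. Its \emph{target} is $\bar q=\EE\,q(X)$ for $X\sim P^n$. With a scale $\kappa$ fixed in Section~\ref{sec:analysis}, we use the queries
$$q_{\cB,\theta}(x)=\frac1\kappa V_\cB\nabla F\Big(\frac1n\sum_{i=1}^n\widehat\lambda(x_i|\theta)\Big).$$
The call $\PG(\cB,\theta)$ submits $q_{\cB,\theta}$ to the procedure below, receives an answer $y$, and returns $\kappa A_{\cB,\theta}\,y$.

\subsection{The Cascade}
For $n\ge64$, set
$$\Lambda=\log n,\quad J=\lceil\sqrt\Lambda\rceil,\quad\rho=n^{1/(2J)},\quad b=\lceil5000\Lambda^2\rho\rceil,\quad\alpha=6\sqrt{\Lambda/n},$$
$$\alpha_l=3\cdot125^{J-l}\alpha,\qquad M_l=\lceil100\Lambda\rho^{J-1-l}\rceil,\qquad\sigma=\alpha_0 .$$
Each level $l=0,\dots,J$ holds its own $n\times b$ array $Z^l$ of independent draws from $P$. A \emph{selection} $i\in\{1,\dots,b\}^n$ picks one entry from each row, giving $Z^l_i\in\cZ^n$. The level keeps a weight $w_l(i)$ for every selection, initially $1$. Weights are kept from one query to the next.

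Given a query $q$, attach the value $q(Z^l_i)$ to selection $i$. Among the balls centred at these values, take a smallest one whose values carry more than half of the total weight. Its centre is the level's \emph{prediction} $p_l$. Ties, here and below, are broken by a fixed rule.

A \emph{hash of width $s$} is the random function
$$h(u)=\big\lfloor\langle W,u\rangle/s+U\big\rfloor\bmod2,$$
where $W$ is a standard Gaussian vector and $U$ is independent and uniform on $[0,1]$.

\begin{framed}
\noindent\textbf{Algorithm 1: Answering a query $q$.}
\begin{enumerate}
\item Compute $p_0,\dots,p_J$.
\item For $l=J-1,\dots,0$ in this order, repeat the following \emph{correction} while $\|p_l-p_{l+1}\|>124\alpha_{l+1}$ and level $l$ has made fewer than $M_l$ corrections over all queries so far.
\begin{enumerate}
\item Draw a fresh hash $h$ of width $40\alpha_{l+1}$.
\item Halve $w_l(i)$ for every $i$ with $h(q(Z^l_i))\ne h(p_{l+1})$, and recompute $p_l$.
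\end{enumerate}
\item Return $y=p_0+\sigma G$, where $G$ is a fresh standard Gaussian vector.
\end{enumerate}
\end{framed}
Level $l+1$ affects the lower levels only through the times of the corrections at level $l$ and through one bit per correction.

\subsection{The Main Loop}
Let $m\ge8$ be a power of two. For $1\le j<m$, let $j^-$ be $j$ minus the largest power of two dividing $j$. The batch sizes are $B_0=m^2$ and $B_j=(j-j^-)^2$.

\begin{framed}
\noindent\textbf{Algorithm 2: CVR-PG.} Start from any $\theta_0\in\Theta$, and repeat for $I$ epochs:
\begin{enumerate}
\item Draw from $\pi_{\theta_0}$ the arrays of a new cascade with $n=m^2$. Also draw independent batches $\cB_0,\dots,\cB_{m-1}$ of sizes $B_0,\dots,B_{m-1}$.
\item For $j=0,\dots,m-1$, compute
$$g_j=\begin{cases}\PG(\cB_0,\theta_0),&j=0,\\ g_{j^-}+\PG(\cB_j,\theta_j)-\PG(\cB_j,\theta_{j^-}),&j\ge1,\end{cases}$$
and take $\theta_{j+1}\in\argmax\{\langle g_j,\theta\rangle:\theta\in\Theta,\ \|\theta-\theta_j\|\le\eta\}$.
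\item Use $\theta_m$ as the next anchor $\theta_0$.
\end{enumerate}
\end{framed}

\section{Sample Efficiency of CVR-PG}\label{sec:analysis}
We first treat stationary points and then global optima. The lower bound and the polynomial-time variant follow. All proofs are in the appendix.

\subsection{Reaching a Stationary Point}
\begin{assumption}\label{as:psi}
Each $\psi(s,a;\cdot)$ is twice differentiable on $\RR^d$, with $\|\nabla_\theta\psi\|\le\ell_\psi$ and $\|\nabla^2_\theta\psi\|\le L_\psi$.
\end{assumption}
\begin{assumption}\label{as:F}
On $\cK=\{\lambda\ge0:\|\lambda\|_1\le6/(1-\gamma)\}$, the utility is differentiable, $\|\nabla F\|_\infty\le\ell_F$, and $\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_F\|\lambda-\lambda'\|_1$.
\end{assumption}
These are the assumptions of \cite{zhang21} without $L_\lambda$, and they are in force from now on. We may take $\ell_\psi,L_F\ge1$. Set
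$$H=\Big\lceil\frac{2\log m}{1-\gamma}\Big\rceil,\qquad\delta=\frac1{2H\ell_\psi},\qquad\eta=\frac\delta m,\qquad\kappa=\frac{6L_F}{1-\gamma}.$$
Every iterate of an epoch then lies within distance $\delta$ of the anchor.

We write $C$ for quantities bounded by a fixed polynomial in $\ell_\psi,L_\psi,\ell_F,L_F$ and $(1-\gamma)^{-1}$. We write $\Gamma_m$ for $\exp(c\sqrt{\log m})$ with an absolute constant $c$. Both may change from line to line.

\begin{lemma}\label{lem:reg}
\textbf{(i)} The gradient of $R$ is $C$-Lipschitz, $\sup R-\inf R\le C$, and
$$\big\|\nabla R(\theta)-[\nabla\lambda_H(\theta)]^\top r_\theta\big\|\le C/m.$$
\textbf{(ii)} On the ball $\|\theta-\theta_0\|\le\delta$, we have $\|\widehat\lambda(\tau|\theta)\|_1\le3/(1-\gamma)$, and $q_{\cB,\theta}$ satisfies \eqref{sens}. On this ball, $\widehat\lambda(\tau|\theta)$, $\widehat g(\tau|\theta,r_\theta)$ and $A_{\cB,\theta}$ are bounded by $C$ and $C$-Lipschitz in $\theta$, in the $\ell_1$, Euclidean and Frobenius norms respectively.
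\end{lemma}

The targets of our queries are close to the correct rewards.

\begin{lemma}\label{lem:bias}
If $\|\theta-\theta_0\|\le\delta$ and $X\sim P^n$, then
$$\Big\|\EE\,\nabla F\Big(\frac1n\sum_{i=1}^n\widehat\lambda(X_i|\theta)\Big)-r_\theta\Big\|_\infty\le\frac{15L_F}{(1-\gamma)\sqrt n}.$$
\end{lemma}

The central step is that the cascade finds these targets although the queries are adaptive.

\begin{proposition}\label{prop:cascade}
Suppose Algorithm~1 receives $k\le2\sqrt n$ queries of prescribed dimensions. Each query may depend on the earlier answers and on outside randomness that is independent of the cascade. With probability at least $1-1/n$, every answer $p_0+\sigma G$ has $\|p_0-\bar q\|\le\sigma$.
\end{proposition}

For $n=m^2$, the cascade holds $(J+1)nb\le\Gamma_mm^2$ trajectories, and $\sigma\le\Gamma_m/m$. Thus all queries of an epoch together cost little more than one. This gives the following error bound.

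\begin{lemma}\label{lem:error}
An epoch uses at most $\Gamma_mm^2$ trajectories, and every iteration satisfies $\EE\|g_j-\nabla R(\theta_j)\|\le C\Gamma_m/m$.
\end{lemma}

\begin{theorem}\label{thm:main}
Run CVR-PG for $I=m$ epochs. Let $\theta_{\rm out}$ be uniform among the iterates $\theta_0,\dots,\theta_{m-1}$ of all epochs. Then $\EE\,\cG(\theta_{\rm out})\le C\Gamma_m/m$. Consequently, for every $\epsilon\in(0,1)$, a suitable $m$ gives $\EE\,\cG(\theta_{\rm out})\le\epsilon$ using
$$(C/\epsilon)^3\exp\big(\cO(\sqrt{\log(C/\epsilon)})\big)$$
trajectories of length $\cO(\log(C/\epsilon)/(1-\gamma))$. The bound does not depend on $|\cS|$, $|\cA|$ or $d$.
\end{theorem}

\subsection{Reaching a Global Optimum}
We use the following form of hidden convexity. It is implied by Assumptions 5.10 and 5.11 of \cite{zhang21}, after adjusting the constant.

\begin{assumption}\label{as:hc}
The utility $F$ is concave, and $R$ has a maximizer $\theta^*$ on $\Theta$. There is $\ell_\theta\ge1$ with the following property. For every $\theta\in\Theta$ and $0\le t\le1/\ell_\theta$, some $\theta'\in\Theta$ satisfies $\lambda(\theta')=(1-t)\lambda(\theta)+t\lambda(\theta^*)$ and $\|\theta'-\theta\|\le\ell_\theta t$.
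\end{assumption}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{as:hc}, run CVR-PG for $I=\lceil\ell_\theta\delta^{-1}\log m\rceil$ epochs. The last iterate satisfies $R(\theta^*)-\EE R(\theta_{\rm last})\le C\ell_\theta\Gamma_m/m$. Hence $\ell_\theta(C\ell_\theta/\epsilon)^{2+o(1)}$ trajectories suffice for an expected gap of $\epsilon$.
\end{theorem}
The size of the MDP can enter this bound only through the constants in the assumptions.

\subsection{A Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all small $\epsilon$. One can choose $\cS$, $\cA$, $\gamma=1/2$, a linear $F$ with $\ell_F=1$, a compact convex $\Theta$, and $\psi$ with $\ell_\psi=L_\psi=1$, so that every algorithm observing at most $c\,\epsilon^{-3}/\log^3(1/\epsilon)$ trajectories has $\EE\,\cG(\theta_{\rm out})>\epsilon$ for some transition kernel. The algorithm may use arbitrary adaptive behavior policies and unlimited computation.
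\end{theorem}

\subsection{A Polynomial-Time Variant}
The cascade stores $b^n$ weights per level. With one more derivative it can be dropped. In the \emph{plug-in variant}, iteration $j$ draws a fresh sample $x$ of $n_j=\max\{B_j,m\}$ trajectories from the anchor. Each call $\PG(\cB_j,\theta)$ of that iteration uses this same sample and returns
$$A_{\cB_j,\theta}V_{\cB_j}\widehat r_\theta,\qquad\text{where }\ \widehat r_\theta=\nabla F\Big(\frac1{n_j}\sum_{i=1}^{n_j}\widehat\lambda(x_i|\theta)\Big).$$

\begin{theorem}\label{thm:fast}
Suppose also that every entry of $\nabla^2F$ is $L_F'$-Lipschitz on $\cK$ in the $\ell_1$ norm, and let $C$ depend on $L_F'$. With $I=m$, the plug-in variant uses at most $5m^3$ trajectories and has $\EE\,\cG(\theta_{\rm out})\le C(\log m)/m$. Its sample complexity is therefore $\tilde\cO(\epsilon^{-3})$.
\end{theorem}
Its running time is polynomial in $d$ and $1/\epsilon$, given routines for the policy and its gradient, for single entries of $\nabla F$ at sparse measures, and for the step in $\Theta$.

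\appendix

\section{Proof of Lemma \ref{lem:reg}}
\begin{proof}
Differentiating the soft-max gives $\|\nabla\log\pi_\theta\|\le2\ell_\psi$ and $\|\nabla^2\log\pi_\theta\|\le2(L_\psi+\ell_\psi^2)$. Therefore
\begin{equation}\label{omega}
\omega_t\le e^{2\ell_\psi(t+1)\|\theta-\theta_0\|},\qquad
\|\nabla\omega_t\|\le C(t+1)\omega_t,\qquad
\|\nabla^2\omega_t\|\le C(t+1)^2\omega_t .
\end{equation}

\textbf{Proof of (i).} The law of $(s_t,a_t)$ under $\pi_\theta$ is $\EE_{\pi_{\theta_0}}[\omega_t\mathbf e_{s_ta_t}]$, and $\EE\,\omega_t=1$. By \eqref{omega}, its first and second derivatives in unit directions have $\ell_1$ norms at most $C(t+1)$ and $C(t+1)^2$.

Now sum against $\gamma^t$. The first two derivatives of $\lambda$ and $\lambda_H$ are bounded by $C$ in $\ell_1$. The difference $\lambda-\lambda_H$ and its first derivative are bounded by $CH\gamma^H\le C/m$. The chain rule and Assumption~\ref{as:F} give (i). They also give $\|r_\theta-r_{\theta'}\|_\infty\le C\|\theta-\theta'\|$.

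\textbf{Proof of (ii).} On the ball, $\omega_t\le e<3$ for $t<H$, which bounds $\|\widehat\lambda\|_1$. Changing one of $n$ trajectories moves the average of $\widehat\lambda$ by at most $6/((1-\gamma)n)$ in $\ell_1$. Together with \eqref{factor} and the choice of $\kappa$, this proves \eqref{sens}. Next,
$$\|A_{\cB,\theta}\|_{\rm F}^2=\frac1{(1-\gamma)B}\sum_{\tau\in\cB}\sum_{t<H}\gamma^t\|\nabla\omega_t(\tau|\theta)\|^2\le C.$$
The same computation with $\|\nabla\omega_t(\tau|\theta)-\nabla\omega_t(\tau|\theta')\|\le C(t+1)^2\|\theta-\theta'\|$ shows that $A_{\cB,\theta}$ is $C$-Lipschitz. The claim for $\widehat\lambda$ follows from \eqref{omega}. The claim for $\widehat g$ follows from \eqref{factor} with $B=1$ and the bounds on $r_\theta$.
\end{proof}

\section{Proof of Lemma \ref{lem:bias}}
\begin{proof}
Let $a=3/(1-\gamma)$, $Y_i=\widehat\lambda(X_i|\theta)$, $\mu=\EE Y_i$ and $\widehat\mu=\frac1n\sum_iY_i$. Fix a state-action pair $z$, let $h=a/\sqrt n$, and take $v\in\{0,h\mathbf e_z\}$. The points
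$$v+\tfrac1n\big(Y_1+\dots+Y_i+(n-i)\mu\big),\qquad i=0,\dots,n,$$
lie in $\cK$. They form a martingale whose steps have $\ell_1$ norm at most $2a/n$. Expand $F$ to first order at each step. The linear terms have mean zero, so
\begin{equation}\label{weak}
|\EE F(\widehat\mu+v)-F(\mu+v)|\le n\cdot\frac{L_F}2\Big(\frac{2a}n\Big)^2=\frac{2L_Fa^2}n .
\end{equation}
Also, $|F(\lambda+h\mathbf e_z)-F(\lambda)-h\,\partial_zF(\lambda)|\le L_Fh^2/2$ for $\lambda\in\{\mu,\widehat\mu\}$. Combining these bounds gives
$$h\,|\EE\,\partial_zF(\widehat\mu)-\partial_zF(\mu)|\le4L_Fa^2/n+L_Fh^2=5L_Fa^2/n .$$
Divide by $h$.
\end{proof}

\section{Supporting Lemmas for the Cascade}
In this section, $Z$ is an $n\times b$ array of independent draws from $P$, and $\avg_i$ is the uniform average over selections.

\begin{lemma}\label{lem:reverse}
Let $b\ge12$ and $s=b/12$. If $f:\cZ^n\to\RR$ is $1$-Lipschitz for the Hamming distance, then
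$$\EE\Big[\Big(\avg_ie^{f(Z_i)}\Big)^{-s}\Big]\le e^{-s\,\EE f(X)},\qquad X\sim P^n .$$
\end{lemma}
\begin{proof}
First let $n=1$. We may assume $\EE f=0$, so that $|f|\le1$. Put $V=\avg_ie^{f(Z_i)}\ge1/e$ and $t=b/3$. The function $y\mapsto\exp(-(e^y-1)/3)$ is concave for $y\le1$. Independence and Jensen's inequality therefore give $\EE e^{-t(V-1)}\le1$. It now suffices to prove
$$v^{-s}\le1+\frac st\big(e^{-t(v-1)}-1\big)\qquad\text{for }v\ge1/e .$$
The two sides agree at $v=1$. The derivative of the right side minus the left side has the sign of $t(v-1)-(s+1)\log v$. Note that $t\ge2(s+1)$. So this expression is nonnegative for $v\ge1$. It is nonpositive on $[1/e,1]$, because $\log(1/v)\le2(1-v)$ there. This settles $n=1$.

For $n>1$, let $V_z$ be the average of $e^{f(z,\cdot)}$ over the selections from rows $2,\dots,n$. Given those rows, $z\mapsto\log V_z$ varies by at most $1$. Apply the case $n=1$ to the first row, then H\"older's inequality, then the induction hypothesis:
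$$\EE\Big[\Big(\avg_ie^{f(Z_i)}\Big)^{-s}\Big]\le\EE\prod_zV_z^{-sP(z)}\le\prod_z\big(\EE V_z^{-s}\big)^{P(z)}\le e^{-s\,\EE f(X)} .\qedhere$$
\end{proof}

Call a selection $i$ \emph{accurate} for a list of queries if $\|q(Z_i)-\bar q\|\le\alpha$ for every query $q$ in the list.

\begin{lemma}\label{lem:density}
Fix a list of $k\le2\sqrt n$ queries, and let $0\le\chi\le\sqrt n$. With probability at least $1-e^{-b\chi/12}$, the fraction of accurate selections is at least $0.9e^{-\chi}$.
\end{lemma}
\begin{proof}
By \eqref{sens} and the orthogonality of martingale differences, $\EE\|q(X)-\bar q\|^2\le1/n$. McDiarmid's inequality then gives
$$\PP\big(\|q(X)-\bar q\|>\alpha/2\big)\le\exp\big(-2n\cdot4\Lambda/n\big)=n^{-8}.$$
Let $E\subseteq\cZ^n$ be the set on which all $k$ errors are at most $\alpha/2$. Then $\EE\,\ham(X,E)\le nk\,n^{-8}\le0.05$.

Apply Lemma~\ref{lem:reverse} to $f=-\ham(\cdot,E)$, and use Markov's inequality. With probability at least $1-e^{-b\chi/12}$,
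$$\avg_ie^{-\ham(Z_i,E)}\ge e^{-0.05-\chi}\ge0.95e^{-\chi}.$$
By \eqref{sens}, an inaccurate selection has $\ham(Z_i,E)>n\alpha/2\ge3\sqrt n$. Such selections contribute at most $e^{-3\sqrt n}\le0.05e^{-\chi}$ to the average. Every other term is at most $1$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:hash}
\textbf{(i)} If the values within distance $r$ of $\bar q$ carry more than half of the weight of level $l$, then $\|p_l-\bar q\|\le3r$.

\textbf{(ii)} A hash of width $s$ has $\PP(h(u)\ne h(u'))\le\|u-u'\|/s$. If $\|u-u'\|\ge s$, this probability is at least $0.49$.
\end{lemma}
\begin{proof}
(i) A ball of radius $2r$ around one of these values contains all of them. So the ball defining $p_l$ has radius at most $2r$. It contains one of these values, because both sets carry more than half of the weight.

(ii) Let $a=\|u-u'\|/s$. Given $W$, the probability is the distance from $z=\langle W,u-u'\rangle/s$ to the nearest even integer. This distance is at most $|z|$, and $z\sim N(0,a^2)$, which proves the first claim. Its Fourier series is $\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}\cos(\pi jz)$. So its mean is at least $\frac12(1-e^{-\pi^2a^2/2})$, which exceeds $0.49$ for $a\ge1$.
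\end{proof}

\section{Proof of Proposition \ref{prop:cascade}}
\begin{proof}
We analyze a \emph{clipped} process. It answers $\tilde p+\sigma G$, where $\tilde p$ is the projection of $p_0$ onto the ball of radius $\sigma$ around $\bar q$. It agrees with Algorithm~1 until the first query with $\|p_0-\bar q\|>\sigma$. So it suffices to prove the claim for the clipped process.

Let $\beta_l$ be the fraction of selections of level $l$ that are accurate for all $k$ queries actually asked. Put $\chi_l=\frac14\rho^{J-1-l}$. Since $\rho^J=\sqrt n$, we have
\begin{equation}\label{budget}
\chi_l\le\sqrt n,\qquad b\chi_l/12\ge104\Lambda^2\rho^{J-l}.
\end{equation}
Let $E_l$ be the event $\beta_l<0.9e^{-\chi_l}$.

\medskip\noindent\textbf{Step 1: $\PP(E_0)\le n^{-2}$.} Consider a reference process with the same arrays, in which each answer is $\bar q+\sigma G$. Its queries are independent of $Z^0$. By Lemma~\ref{lem:density} and \eqref{budget}, $\PP_{\rm ref}(E_0)\le e^{-k-4\Lambda}$.

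Condition on the arrays, the hashes and the outside randomness. Given the earlier answers, the next answer is Gaussian with covariance $\sigma^2I$ in both processes. The two means differ by at most $\sigma$. So each one-step likelihood ratio has conditional second moment $\exp(\|\tilde p-\bar q\|^2/\sigma^2)\le e$ under the reference law. The full likelihood ratio therefore has second moment at most $e^k$. By Cauchy--Schwarz,
$$\PP(E_0)\le\big(e^k\,\PP_{\rm ref}(E_0)\big)^{1/2}\le n^{-2}.$$

\noindent\textbf{Step 2: $\PP(E_l)\le n^{-2}$ for $1\le l\le J$.} The \emph{record} of level $l-1$ lists its corrections in order. For each one it gives the index of the current query and the bit $h(p_l)$. There are at most $(2k+1)^{M_{l-1}}\le n^{M_{l-1}}$ records.

Condition on $Z^0,\dots,Z^{l-1}$, on each level's sequence of hashes, on the noise vectors, and on the outside randomness. The record then determines the whole list of queries. Indeed, for the current query it determines the weights and the prediction of level $l-1$. These determine the behavior of all lower levels, hence the answer, and hence the next query.

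So the list of queries is one of at most $n^{M_{l-1}}$ lists, none of which depends on $Z^l$. Also $\Lambda M_{l-1}\le101\Lambda^2\rho^{J-l}$. Lemma~\ref{lem:density}, \eqref{budget} and a union bound give $\PP(E_l)\le e^{-3\Lambda^2}\le n^{-2}$.

\medskip\noindent\textbf{Step 3: counting corrections.} Fix $l<J$. Call a correction at level $l$ \emph{sound} if $\|p_{l+1}-\bar q\|\le\alpha_{l+1}$. This is decided before its hash is drawn. Let $N_l$ be the number of corrections before the first unsound one, or the total number if all are sound.

Let $\cC$ be the set of selections of level $l$ that are accurate for the queries so far, including the current one. Define
$$\Phi=\Big(\avg_iw_l(i)\Big)\Big(\avg_i\frac{\mathbf 1[i\in\cC]}{w_l(i)}\Big).$$
Initially $\Phi=1$, and the arrival of a query cannot increase $\Phi$. By Cauchy--Schwarz, $\Phi\ge\beta_l^2$ at all times.

Consider a sound correction, and let $a_i\in\{0,1\}$ indicate that $w_l(i)$ is halved. We have $\|p_l-\bar q\|>123\alpha_{l+1}$. By Lemma~\ref{lem:hash}(i), at least half of the weight lies on values farther than $41\alpha_{l+1}$ from $\bar q$. These values are farther than $40\alpha_{l+1}$ from $p_{l+1}$, so they have $\EE a_i\ge0.49$. Each $i'\in\cC$ has its value within $\alpha+\alpha_{l+1}\le2\alpha_{l+1}$ of $p_{l+1}$, so $\EE a_{i'}\le0.05$.

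Expand $\Phi$ as a double sum over $(i,i')$, and use $2^{a_{i'}-a_i}\le1-a_i/2+a_{i'}$. The conditional mean of the new potential is at most
$$\big(1-\tfrac12\cdot\tfrac12\cdot0.49+0.05\big)\Phi\le0.93\,\Phi .$$
Now divide $\Phi$ by $0.93$ for each correction made, and stop just before the first unsound one. The result is a nonnegative supermartingale. Hence $\EE[0.93^{-N_l}\beta_l^2]\le1$. By Markov's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{count}
N_l\le14\big(2\log(1/\beta_l)+2\Lambda\big).
\end{equation}

\noindent\textbf{Step 4: induction from the top.} With probability at least $1-(2J+1)n^{-2}\ge1-1/n$, no $E_l$ occurs and \eqref{count} holds for all $l<J$. On this event,
$$N_l\le7\rho^{J-1-l}+3+28\Lambda<M_l .$$
Level $J$ has uniform weights, and $\beta_J\ge0.9e^{-1/4}>1/2$. By Lemma~\ref{lem:hash}(i), it predicts every target within $3\alpha=\alpha_J$.

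Suppose that level $l+1$, after its own corrections, predicts every target within $\alpha_{l+1}$. Then all corrections at level $l$ are sound, and there are $N_l<M_l$ of them. So the cap never ends the loop. Each loop therefore ends with $\|p_l-\bar q\|\le125\alpha_{l+1}=\alpha_l$. For $l=0$ this is the claim.
\end{proof}

\section{Proof of Lemma \ref{lem:error}}
\begin{proof}
Exactly $m/2^{v+1}$ indices $j$ have $j-j^-=2^v$. Hence $\sum_jB_j\le2m^2$, which gives the sample count.

Condition on the earlier epochs. The epoch makes fewer than $2m=2\sqrt n$ queries, and its batches are independent of the cascade. So Proposition~\ref{prop:cascade} applies. Consider one call, and write $A=A_{\cB,\theta}$. By \eqref{factor},
$$\PG(\cB,\theta)-\frac1B\sum_{\tau\in\cB}\widehat g(\tau|\theta,r_\theta)
=\kappa A(p_0-\bar q)+\kappa\sigma AG+A(\kappa\bar q-V_\cB r_\theta).$$
The range of a query has diameter at most $1$, so $\|p_0-\bar q\|\le1$ always. The first term therefore has mean norm at most $C(\sigma+1/n)$. The vector $G$ is drawn after $A$ is fixed, so $\EE\|AG\|\le\EE\|A\|_{\rm F}\le C$. The last term is at most $C/m$ by Lemma~\ref{lem:bias}. Thus each call differs from its exact-reward version by at most $C\Gamma_m/m$ in mean.

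For $j\ge1$, the exact-reward increment is
$$\frac1{B_j}\sum_{\tau\in\cB_j}\big(\widehat g(\tau|\theta_j,r_{\theta_j})-\widehat g(\tau|\theta_{j^-},r_{\theta_{j^-}})\big).$$
The batch $\cB_j$ has not been used before, so it is independent of $(\theta_j,\theta_{j^-})$. The conditional mean of the increment is the difference of $[\nabla\lambda_H(\theta)]^\top r_\theta$ between these two points. By Lemma~\ref{lem:reg}(ii), its conditional variance is at most $C\eta^2(j-j^-)^2/B_j\le C/m^2$. The exact-reward version of $g_0$ also has variance at most $C/m^2$.

Finally, $g_j$ is the sum of $g_0$ and at most $\log_2m$ increments, whose conditional means telescope. The triangle inequality and Lemma~\ref{lem:reg}(i) complete the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:global}}
\begin{proof}
Let $e_j=\|g_j-\nabla R(\theta_j)\|$. Take any $\theta'\in\Theta$ with $\|\theta'-\theta_j\|\le\eta$. The update rule gives $\langle g_j,\theta_{j+1}-\theta'\rangle\ge0$. By smoothness,
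\begin{equation}\label{ascent}
R(\theta_{j+1})\ge R(\theta_j)+\langle\nabla R(\theta_j),\theta'-\theta_j\rangle-2\eta e_j-C\eta^2 .
\end{equation}

\textbf{Theorem \ref{thm:main}.} Take $\theta'=\theta_j+\eta u$, where $u$ attains $\cG(\theta_j)$. This point lies in $\Theta$ by convexity. Sum \eqref{ascent} over all $Im$ iterations and divide by $Im\eta=I\delta$. By Lemma~\ref{lem:error},
$$\EE\,\cG(\theta_{\rm out})\le\frac C{I\delta}+\frac{C\Gamma_m}m+C\eta\le\frac{C\Gamma_m}m .$$
The run uses at most $\Gamma_mm^3$ trajectories. The right side is at most $\epsilon$ for some power of two $m=(C/\epsilon)\exp(\cO(\sqrt{\log(C/\epsilon)}))$.

\textbf{Theorem \ref{thm:global}.} Let $\Delta_j=R(\theta^*)-R(\theta_j)$. Take $\theta'$ from Assumption~\ref{as:hc} with $t=\eta/\ell_\theta$. Concavity gives $R(\theta')-R(\theta_j)\ge t\Delta_j$. Smoothness then gives $\langle\nabla R(\theta_j),\theta'-\theta_j\rangle\ge t\Delta_j-C\eta^2$. By \eqref{ascent},
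$$\EE\Delta_{j+1}\le(1-\eta/\ell_\theta)\,\EE\Delta_j+C\eta\Gamma_m/m .$$
After $Im$ iterations, the expected gap is at most $Ce^{-I\delta/\ell_\theta}+C\ell_\theta\Gamma_m/m\le C\ell_\theta\Gamma_m/m$. The run uses at most $C\ell_\theta\Gamma_mm^2$ trajectories, and we take $m=(C\ell_\theta/\epsilon)^{1+o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We build a gently rising ridge that passes through $T$ hidden doors. Only a slope of order $1/T$ points to the next door, so finding each door takes order $T^2$ trajectories.

\medskip\noindent\textbf{Step 1: the landscape.} Let $T$ be a large integer and $D=\lceil40\log T\rceil$. Let $\Theta_0$ consist of the points $\theta=(x,y_0,\dots,y_4)$ with $x\in[0,T]$ and each $y_i$ in the unit ball of $\RR^D$. Let $\Theta^+$ be its closed $0.01$-neighborhood. Draw independent uniform keys $\zeta_1,\dots,\zeta_T\in\{\pm D^{-1/2}\}^D$. On $\Theta^+$, define
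$$d_t=\|y_{t\bmod5}-\zeta_t\|,\qquad v_t=\min\{x-t,\ d_t-0.2-(x-t)/2\},\qquad v=\max\{0,v_1,\dots,v_T\},$$
$$Q=\frac18\sum_{t=1}^T\max\{0,\tfrac12-|x-t|\}\,d_t,\qquad f=\max\{-x,\ x-Q+100T(0.06-v)\}.$$
Then $0\le Q\le0.13$, $|f|\le8T$, $v$ is $1.2$-Lipschitz, and $f$ is $\cO(T)$-Lipschitz. The function $f$ equals its first branch where $v\ge0.1$, and its second branch where $v\le0.05$. Also,
\begin{equation}\label{active}
v_t\ge0\quad\Longrightarrow\quad0\le x-t\le3.62\ \text{ and }\ d_t\ge0.2 .
\end{equation}

Say that a point \emph{opens} key $t$ if $d_t\le0.85$. In that case the cosine of the angle between $y_{t\bmod5}$ and $\zeta_t$ is at least $1/2$. By Hoeffding's inequality, a fixed point opens a given key with probability at most $e^{-D/8}\le T^{-5}$. From the definition of $v_t$,
\begin{equation}\label{opens}
x\ge1.1\ \text{ and }\ v<0.1\quad\Longrightarrow\quad\text{the point opens key }\lfloor x-0.1\rfloor .
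\end{equation}

\noindent\textbf{Step 2: ascent directions.} Suppose $\theta\in\Theta_0$ opens no key of index at least $T-2$. We find $u$ with $\|u\|\le5$ and $\theta+u\in\Theta_0$, such that the one-sided derivative of $f$ along $u$ is at least $0.003$ throughout the open $0.01$-ball around $\theta$.

On this ball, only indices $t$ with $-0.51\le x-t\le3.63$ affect $f$. They have distinct residues modulo $5$. For each of them, let the $y_{t\bmod5}$-component of $u$ be $\zeta_t-y_{t\bmod5}$. Let the other $y$-components be zero. On the ball, the derivative of each such $d_t$ along $u$ is at most $0.01-d_t$. The derivative of $Q$ is at most $0.26|u_x|+0.001$. We choose the $x$-component $u_x$ by cases.

\begin{enumerate}
\item[(a)] Suppose $v(\theta)\ge0.03$. Then $x\ge1$, and we take $u_x=-0.1$. On the ball $v>0$. By \eqref{active}, both terms of any $v_t$ attaining $v$ fall at rate at least $0.1$. So both branches of $f$ rise at rate at least $0.1$.
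\item[(b)] Suppose $v(\theta)<0.03$, and some $t$ has $|x-t|\le0.1$ and $d_t\ge0.1$. Take $u_x=0$. On the ball, $f$ is its second branch, and $v$ does not rise, by \eqref{active}. Moreover, $Q$ falls at rate at least $\frac18\cdot0.39\cdot0.08>0.003$.
\item[(c)] Otherwise $v(\theta)<0.03$, and \eqref{opens} gives $x\le T-1$. Take $u_x=1$. Again $f$ is its second branch on the ball. No point of the ball has $v=v_t=x-t$, since \eqref{active} would then put $\theta$ in case (b). So $v$ does not rise, and $f$ rises at rate at least $0.7$.
\end{enumerate}

\noindent\textbf{Step 3: the MDP.} Extend $f$ to $\RR^{5D+1}$ by projecting onto $\Theta^+$. Put $p=\frac12+f/(32T)\in[\frac14,\frac34]$. Let $\varphi$ be the density proportional to $\exp(-\sqrt{1+K^2\|w\|^2})$. It is within a factor $e$ of the density proportional to $e^{-K\|w\|}$, under which $K\|w\|$ has the Gamma law of shape $5D+1$. So for some $K=\Theta(\log T)$, the mass of $\varphi$ outside the $0.01$-ball is at most $T^{-2}$. For $\theta$ and $u$ as in Step~2 and large $T$,
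$$\langle\nabla(f*\varphi)(\theta),u\rangle\ge0.003(1-T^{-2})-\cO(T^{-1})\ge0.002 .$$

The actions form a finite grid in $\RR^{5D+1}$. From the initial state, action $a$ leads with probability $p(a)$ to an absorbing state with reward $1$. Otherwise it leads to an absorbing state with reward $0$. The initial state has reward $0$. Take $\gamma=1/2$ and $\psi(s,a;\theta)=-\sqrt{1+K^2\|\theta-a\|^2}$. Then
$$R(\theta)=\frac{\sum_a\varphi(\theta-a)p(a)}{\sum_a\varphi(\theta-a)} .$$
As the grid becomes finer and larger, this ratio of Riemann sums converges to $p*\varphi$ in $C^1(\Theta_0)$. There are finitely many key sequences, so one grid serves for all of them. Only the transition kernel depends on the keys.

Finally, use $K\theta$ as the parameter, with $\Theta=K\Theta_0$. This makes $\ell_\psi=L_\psi=1$. The direction $u/5$ shows that $\cG\ge c_1/(T\log T)$ at every point that opens no key of index at least $T-2$. Here $c_1>0$ is an absolute constant.

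\medskip\noindent\textbf{Step 4: finding the keys.} A trajectory reveals an action $a$ and one Bernoulli$(p(a))$ bit. So we may let the algorithm probe points of $\Theta^+$ directly, and we count its output as a last probe. Suppose it makes at most $T^3/4$ probes.

Define $f_j=-x$ where $x\ge j+0.1$. Elsewhere, define $f_j$ by the formula for $f$, with $v_j$ replaced by $x-j$ and all indices $t>j$ dropped. By \eqref{opens} and the definitions, $f=f_j$ at every point that opens no key of index at least $j$. The function $f_j$ does not depend on later keys. It depends on $\zeta_j$ only through $Q$.

Consider an ideal game with a counter $j$, initially $1$. When a probe arrives, the counter increases by one if the probe opens key $j$, or if $T^2$ probes have already been answered at this counter value. The probe is then answered using $f_j$ for the current $j$. The ideal and real games agree until some probe opens a key beyond the counter's value on its arrival. In the ideal game, such keys are independent of the past. So this happens with probability at most $T^3\cdot T\cdot T^{-5}\le0.01$.

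When the counter reaches $j$, the key $\zeta_j$ is still independent of the past. Compare the ensuing stage with one in which the $j$-th term of $Q$ is deleted. In the latter, key $j$ is opened with probability at most $(T^2+1)T^{-5}\le0.01$. The deletion changes the law of each answer by a Kullback--Leibler divergence of at most
$$\frac{16}3\Big(\frac{0.13}{32T}\Big)^2\le10^{-4}T^{-2}.$$
By the chain rule and Pinsker's inequality, stage $j$ ends with an opening with probability at most $0.02$.

By Markov's inequality, with probability at least $0.96$, fewer than $T/2$ stages end with an opening. At most $T/4$ stages end in the other way. The counter then stays below $T-2$. So with probability at least $0.95$, the output in the real game opens no key of index at least $T-2$.

Averaging over the keys shows that $\EE\,\cG(\theta_{\rm out})\ge0.95c_1/(T\log T)$ for some kernel. Take $T$ to be a sufficiently small multiple of $\epsilon^{-1}/\log(1/\epsilon)$.
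\end{proof}

\section{Proof of Theorem \ref{thm:fast}}
\begin{proof}
An epoch uses $\sum_j(B_j+n_j)\le5m^2$ trajectories. Fix $j\ge1$, and condition on the past and on $\cB_j$. Write $\theta=\theta_j$, $\theta'=\theta_{j^-}$ and $\varepsilon_\theta=\widehat r_\theta-r_\theta$. Let $\Delta=\|\theta-\theta'\|$, so that $\Delta\le\eta\sqrt{n_j}$.

Fix a state-action pair $z$, and let $\phi=\partial_zF$. Then $\|\nabla\phi\|_\infty\le L_F$, and $\nabla\phi$ is $L_F'$-Lipschitz from $\ell_1$ to $\ell_\infty$. The argument for \eqref{weak}, applied to $\phi$, gives $|\EE\,\varepsilon_\theta(z)|\le C/n_j$. The same holds at $\theta'$.

Let $\mu$ and $\mu'$ be the averages of $\widehat\lambda$ over the sample at $\theta$ and $\theta'$. Replacing one trajectory changes them by vectors $v$ and $v'$. By Lemma~\ref{lem:reg}(ii),
$$\|\mu-\mu'\|_1\le C\Delta,\qquad\|v\|_1,\|v'\|_1\le C/n_j,\qquad\|v-v'\|_1\le C\Delta/n_j .$$
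So the replacement changes $\phi(\mu')$ by at most $C/n_j$. It changes $\phi(\mu)-\phi(\mu')$ by
$$\Big|\int_0^1\big(\langle\nabla\phi(\mu+tv),v\rangle-\langle\nabla\phi(\mu'+tv'),v'\rangle\big)\,dt\Big|\le\frac{C\Delta}{n_j} .$$
The Efron--Stein inequality and the bias bound now give
$$\EE\,\varepsilon_{\theta'}(z)^2\le\frac C{n_j},\qquad
\EE\big(\varepsilon_\theta(z)-\varepsilon_{\theta'}(z)\big)^2\le\frac{C\Delta^2}{n_j}+\frac C{n_j^2}\le\frac C{m^2}.$$

For any random vector $r$, the definition of $V_{\cB_j}$ gives $\EE\|V_{\cB_j}r\|^2\le\max_z\EE\,r(z)^2$. The increment at iteration $j$ differs from its exact-reward version by
$$A_{\cB_j,\theta}V_{\cB_j}(\varepsilon_\theta-\varepsilon_{\theta'})+(A_{\cB_j,\theta}-A_{\cB_j,\theta'})V_{\cB_j}\varepsilon_{\theta'} .$$
This has mean norm at most $C/m+C\Delta/\sqrt{n_j}\le C/m$. For $j=0$, the corresponding error is at most $C/\sqrt{n_0}=C/m$.

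The proof of Lemma~\ref{lem:error} therefore gives $\EE\|g_j-\nabla R(\theta_j)\|\le C(\log m)/m$. Summing \eqref{ascent} as before, with $1/\delta\le C\log m$, proves the theorem.
\end{proof}

\end{document}
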